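\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Sample Complexity of Stationary \\ Geometric Graphical Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of a Gaussian Markov field whose $p$ vertices are spread uniformly over a square and whose edges are short. Soloveychik and Tarokh argued that a bounded number of samples suffices under spatial stationarity and correlation decay. We show that, with high probability, their stationarity condition admits only the empty graph. We replace it by a weaker one: the presence of an edge is an arbitrary function of the relative positions of its endpoints and of $r$ nearby vertices, rounded to precision $\varepsilon$. At unit density, the sample complexity is then governed by the exponent $\sigma$ defined by $p^\sigma=r!/\varepsilon^{2r+2}$. If $\limsup\sigma<1$, a polynomial-time algorithm recovers the graph from a single sample, with no assumption on degrees, correlation decay or conditioning. If $\liminf\sigma>1$, no bounded number of samples suffices. For bounded degrees we find the number required, including its leading constant. It ranges from just above $\log\log p$ to $\log p$.
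\end{abstract}

\section{Introduction}

\subsection{Learning Markov Random Fields}
A Markov random field places a random variable at each vertex of a graph and encodes conditional independence by absent edges \cite{lauritzen}. Model selection asks for the graph, given $n$ independent samples. For Gaussian fields on $p$ vertices with degrees at most $d$ and normalized couplings at least $\theta$, order $\theta^{-2}\log p$ samples are necessary \cite{wang}. Logarithmically many samples suffice for efficient recovery of walk-summable models \cite{anandkumar,kelner}, and $O(d\theta^{-2}\log p)$ suffice with no condition on the spectrum \cite{misra}.

One can go below $\log p$ when the same parameters recur in different parts of the graph. For stationary fields on a lattice, inference from one sample goes back at least to Besag \cite{besag}, and neighborhood selection was treated by Csisz\'ar and Talata \cite{csiszar} and Verzelen \cite{verzelen}. All sites of a lattice look alike, so there is just one neighborhood to learn. For Ising models on general graphs, Dagan et al.\ \cite{dagan} bound the one-sample Frobenius error through the metric entropy of the family of models.

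The work closest to ours is that of Soloveychik and Tarokh \cite{st}. Their vertices are uniformly random with density $\eta$, their edges have length at most $\beta$, all couplings equal $\theta$, and $d\theta<1/2$. They call a model spatially stationary if nearly congruent vertex sets have nearly equal marginals. Their algorithm rounds the vertices to a lattice of side $\varepsilon=1/\log p$ and pools the data over copies of patterns with $\log\log p$ vertices. Their main result \cite[Prop.~3]{st} asserts that this is consistent with a bounded number of samples. It is accompanied by the necessary condition \cite[Prop.~1]{st}
\begin{equation}\label{eq:old}
n\geqslant \frac{(1-d\theta)^2}{2\theta^2}\,\log\frac{\eta\beta^2}{d},
\end{equation}
which is derived for the family $\mathfrak H$ of all graphs obeying the degree and length bounds, stationary or not.

\subsection{Our Contribution}
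We keep the random vertices, the Gaussian model and the exact recovery criterion of \cite{st}, and we weaken the hypotheses. Correlation decay is dropped. Stationarity is reduced to the requirement that pairs of vertices with the same rounded pattern be all edges or all non-edges, where a pattern records the pair and $r$ nearby vertices. Some weakening is needed: the condition of \cite{st} implies ours, but with high probability only the empty graph satisfies it (Proposition~\ref{prop:old}).

Our main result, Theorem~\ref{th:main}, determines the minimax sample complexity $n^*$ of the enlarged family. Define $\sigma$ and $C(\theta)$ by
\begin{equation}\label{eq:sigma}
p^{\sigma}=\frac{r!}{(\eta\varepsilon^2)^{r+1}},\qquad
C(\theta)=\max_{0\leqslant s\leqslant1}\frac12\log\frac{1-s^2\theta^2}{(1-\theta^2)^s}.
\end{equation}
Then
\begin{equation}\label{eq:main}
n^*=\begin{cases}
\left\lceil\theta^{-2}p^{\sigma-1+o(1)}\right\rceil,&\limsup\sigma<1,\\[2pt]
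(1+o(1))\,H/C(\theta),&\liminf\sigma>1.
\end{cases}
\end{equation}
Here $H$ is the explicit quantity (\ref{eq:H}), which measures the logarithm of the number of rare patterns. The first line needs no degree bound. The second holds for bounded degrees, and for arbitrary degrees if $\beta^2/\varepsilon^2\geqslant\log p$. Both are attained in polynomial time.

For example, fix $\theta$ and take the precision $\varepsilon\asymp1/\log p$ of \cite{st}. One sample then suffices for patterns with up to $(\frac13-\delta)\log p/\log\log p$ vertices, and the constant $\frac13$ is optimal (Corollary~\ref{cor:ex}). For the family $\mathfrak H$ we replace the constant bound (\ref{eq:old}) by the exact threshold $\log p/C(\theta)$ (Corollary~\ref{cor:H}).

Several ingredients are borrowed. Pooling rounded patterns is the idea of \cite{st}, and it makes the field a colored model in the sense of \cite{hojsgaard}. Conditioning on all but a sparse set of sites is Besag's coding method \cite{besag}. Our first decoder is the ordered successive cancellation of \cite{vblast}, where the optimality of the greedy order is also shown. The two-point testing bounds follow \cite{chernoff,sgb}. What we add is an analysis of that decoder which is free of the condition number, and a sharp count of the rare patterns.

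Sections~\ref{sec:stat} and~\ref{sec:gauss} define the model, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:approach} counts patterns. Section~\ref{sec:alg} presents the algorithms, Section~\ref{sec:sel} proves the main theorem, and Section~\ref{sec:concl} concludes. The longer proofs are in Appendices~\ref{app:lower}--\ref{app:gauss}.

\section{Stationary Graphical Models}\label{sec:stat}

\subsection{Graphical Models}
The vertices $1,\dots,p$ sit at the points of $G=\{\y_1,\dots,\y_p\}\subset\mathbb R^2$, and a graph on them is identified with its adjacency matrix $\E$. A random vector $\x\in\mathbb R^p$ with positive density $f$ is Markov on this graph if each $x_i$ is conditionally independent of the other coordinates given those at the neighbors of $i$.

Logarithms are natural, limits are taken as $p\to\infty$, and w.h.p.\ means with probability tending to one. We write
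\[
L=\log p,\qquad \ell=\log\log p.
\]

\subsection{Motivation}
For $F,F'\subset G$ of equal size, let $\rho(F,F')$ be the least number such that, after a rigid motion, the two sets can be matched point by point within that distance. The stationarity condition of \cite[Def.~3]{st} is
\begin{equation}\label{eq:lip}
d_{\rm Hel}\big(f(\x_F),f(\x_{F'})\big)\leqslant\gamma\,\rho(F,F')\qquad\text{for all such }F,F',
\end{equation}
where $d_{\rm Hel}$ is the Hellinger distance and $\gamma$ is a constant.

Condition (\ref{eq:lip}) asks for continuity, while an edge is either present or absent. Among many random points, any short pair is linked to a long one by a chain of pairs of nearly equal lengths, and the absence of an edge propagates along the chain. The lattice algorithm of \cite{st}, however, only compares configurations that coincide after rounding. Coincidence is an equivalence relation, so it produces no such chains. We build the definition on it, and attach the lattice to each pair to make it translation invariant.

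\subsection{Geometric Graphs and Stationarity}
Choose $\beta,\varepsilon>0$ with $\beta/\varepsilon$ an even integer, and an integer $r\geqslant1$. A pair $\{i,j\}$ is \emph{short} if $\norm{\y_i-\y_j}_\infty<\beta$. Let $\cP(i)$ be the set of vertices forming a short pair with $i$. The \emph{window} of a short pair is the open axis-parallel square of side $\beta$ centered at its midpoint. It is divided into
\[
M=\beta^2/\varepsilon^2
\]
square \emph{cells} of side $\varepsilon$, named by their position relative to the midpoint. We ignore ties and points on cell boundaries, which have probability zero below.

\begin{definition}
The recorded vertices of a short pair are the $r$ other vertices of its window nearest to the midpoint, or all of them if there are fewer than $r$. The pattern $t$ of the pair consists of the two opposite cells containing its endpoints and of the numbers $m_c$ of recorded vertices in the cells $c$. Its size is $k(t)=\sum_cm_c\leqslant r$.
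\end{definition}

\begin{definition}
A graph is $(r,\varepsilon)$-stationary if all its edges are short and $\E_{ij}$ depends on the short pair $\{i,j\}$ only through its pattern.
\end{definition}

The function from patterns to $\{0,1\}$ is arbitrary, unknown, and may change with $p$. As one example, join two vertices whenever their pattern certifies that each is among the $d$ nearest neighbors of the other. The resulting graph is stationary and has degrees at most $d$.

\section{Gaussian Stationary Graphical Models}\label{sec:gauss}

\subsection{Gaussian Setting}
As in \cite{st}, the field is $\x\sim\mathcal N(\bm0,\bm\Theta)$ with precision matrix
\[
\J=\bm\Theta^{-1}=\I+\theta\E .
\]
Unequal and unknown couplings are considered in Proposition~\ref{prop:real}.

\subsection{Technical Assumptions}
The parameters $d,\theta,\beta,\varepsilon,r$ may depend on $p$. The density $\eta>0$ and the bound $\theta_0<1$ are fixed.
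\begin{enumerate}[label=\textbf{[A\arabic*]}]
\item\label{a1} \textbf{Degree.} The graph is $(r,\varepsilon)$-stationary and its degrees are at most $d\geqslant1$. The choice $d=p$ is allowed.
\item\label{a2} \textbf{Spectral Properties.} We have $0<\theta\leqslant\theta_0$, and $\J$ is positive definite. Its smallest eigenvalue may be arbitrarily small.
\item\label{a3} \textbf{Vertex Distribution.} The points $\y_i$ are independent and uniform on a square $S$ of area $p/\eta$. The mean numbers of vertices in a window and in a cell, $\Lambda=\eta\beta^2$ and $\lambda=\eta\varepsilon^2$, satisfy
\[
1\leqslant\Lambda\leqslant L^{o(1)},\qquad\lambda\to0 .
\]
\end{enumerate}
Graphs satisfying \ref{a1} and \ref{a2} are called \emph{admissible}. The next statement compares this family with that of \cite{st}.

\begin{prop}\label{prop:old}
Fix $d,\theta,\beta,\gamma$ with $d\theta<1/2$, and let \ref{a3} hold. For large $p$, every graph with degrees at most $d$ and edge lengths at most $\beta$ that satisfies (\ref{eq:lip}) is admissible, for every $r$. Moreover, w.h.p.\ the only such graph is the empty one. Both claims hold even if (\ref{eq:lip}) is imposed only on two-point sets.
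\end{prop}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\section{Problem Formulation and Lower Bounds}\label{sec:lower}
A decoder receives $G$, the parameters, and $n$ i.i.d.\ samples $\x_1,\dots,\x_n$. Given $G$, the minimax error is
\[
\PP_e(n)=\inf_{\widehat\E}\ \max_{\E\text{ admissible}}\PP\big[\widehat\E\neq\E\big].
\]
Let $n^*$ be the least $n\geqslant1$ with $\PP_e(n)\leqslant1/4$. These quantities depend on $G$, and their asymptotics are meant in probability. A decoder is \emph{consistent} if its maximal error over the admissible graphs tends to zero in probability.

With $\sigma$ as in (\ref{eq:sigma}), and provided that $\sigma>1$, put
\begin{equation}\label{eq:H}
H=h(M,k_*),\qquad k_*=\min\left\{\frac{(\sigma-1)L}{\ell},\ \frac{L}{\log M}\right\},
\end{equation}
where $h(x,y)=x\log(1+y/x)+y\log(1+x/y)$ is the entropy approximation to $\log\binom{x+y}{x}$.

\begin{prop}[Necessary Sample Complexity]\label{prop:lower}
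Let \ref{a1}--\ref{a3} hold and fix $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $\limsup\sigma<1$ and $n\theta^2\leqslant p^{\sigma-1-\delta}$, then $\PP_e(n)\geqslant1/2-o(1)$.
\item If $\liminf\sigma>1$, then $H/\ell\to\infty$, and $\PP_e(n)\to1$ whenever $n\leqslant(1-\delta)H/C(\theta)$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The graphs used in the proof are matchings. The bounds therefore persist if one assumes small degrees and $d\theta<1/2$.

\section{Approach}\label{sec:approach}
The difficulty of the problem is decided by the patterns that occur least often. Define the \emph{weight} of a pattern, and of a set of patterns, by
\[
w_t=\frac{p\,\lambda^{k(t)+1}}{\prod_cm_c!},\qquad w(\cT)=\sum_{t\in\cT}w_t .
\]
The weight approximates the expected number of occurrences. For large $p$ its minimum is $p^{1-\sigma}$, attained when $r$ recorded vertices share a cell. By the multinomial theorem,
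\begin{equation}\label{eq:total}
\sum_{t:\,k(t)=k}w_t=\frac{p\Lambda^{k+1}}{2\,k!}\quad(k\leqslant r),\qquad\sum_tw_t\leqslant p\Lambda e^\Lambda=p^{1+o(1)}.
\end{equation}

Place in $S$ a maximal grid of disjoint axis-parallel squares of side $5\beta$, called \emph{boxes}. The \emph{core} of a box is the concentric square of side $\beta$. A box \emph{hosts} the pattern $t$ if it contains exactly $k(t)+2$ vertices, the one with the smallest index lies in the core, and the two with the smallest indices form a short pair with pattern $t$. A box hosts at most one pattern. Put
\[
K=\lceil2L/\ell\rceil,\qquad\Gamma=L^3e^{25\Lambda}=p^{o(1)}.
\]

\begin{lemma}\label{lem:count}
Under \ref{a3}, the following hold for large $p$.
\begin{enumerate}[label=(\alph*)]
\item W.h.p.\ $|\cP(i)|\leqslant K$ for all $i$, and so all patterns that occur have size at most $K$.
\item The expected number of pairs with pattern $t$ is at most $4w_t$.
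\item Let $\cT$ be a set of patterns of size at most $L$. With probability at least $1-e\sqrt p\,e^{-w(\cT)/\Gamma}$, at least $w(\cT)/\Gamma$ boxes host a pattern from $\cT$.
\end{enumerate}
\end{lemma}

For the lower bounds we need patterns that can be switched on and off freely. Let $a=\lceil\sqrt M/L\rceil$. The $4a^2$ cells inside $[-a\varepsilon,a\varepsilon]^2$ are \emph{inner}. The cells outside $(-5a\varepsilon,5a\varepsilon)^2$ are \emph{outer}, and their number is $M_o=M-100a^2\sim M$. A pattern is \emph{isolated} if its endpoints lie in inner cells and all its recorded vertices lie in outer cells.

\begin{lemma}\label{lem:iso}
Under \ref{a3}, the following hold for large $p$.
\begin{enumerate}[label=(\alph*)]
\item The pairs with isolated patterns form a matching.
\item Let $t$ be isolated. The expected number of boxes that host $t$ while some other pair also has pattern $t$ is at most $16w_t^2$.
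\end{enumerate}
\end{lemma}

The last lemma shows that $H$ counts the rare patterns from both sides.

\begin{lemma}\label{lem:rare}
Let \ref{a3} hold and $\liminf\sigma>1$. Then $\log\Gamma=o(H)$, and $K=o(H)$ if $M\geqslant L$. For every fixed $\delta>0$ and large $p$:
\begin{enumerate}[label=(\alph*)]
\item the sum of $\min(1,w_t)$ over the patterns with $k(t)\leqslant K$ and $w_t<\Gamma^2$ is at most $e^{(1+\delta)H}$;
\item there is a set $\cT$ of isolated patterns, each of size at most $L$ and weight at most $\Gamma^{-2}$, with $w(\cT)\geqslant e^{(1-\delta)H}$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proofs of Lemmas \ref{lem:count}--\ref{lem:rare}]
See Appendix~\ref{app:geom}.
\end{proof}

\section{Algorithms}\label{sec:alg}
The results of this section are not asymptotic and do not use \ref{a3}. Let $G$ be any vertex set and $K$ any bound on the sizes $|\cP(i)|$. Let the short pairs be split into $N$ known classes, with $\E_{ij}=\chi_t\in\{0,1\}$ on class $t$, and let $\J$ be positive definite.

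\subsection{Frequent Patterns}
Let $V$ be a set of vertices for which the sets $\{i\}\cup\cP(i)$, $i\in V$, are disjoint. Form a vector $\Y$ and a matrix $\X$ with rows indexed by $(i,u)\in V\times\{1,\dots,n\}$:
\[
Y_{(i,u)}=x_{u,i},\qquad X_{(i,u),t}=\sum_{j:\ \{i,j\}\text{ in class }t}x_{u,j}.
\]
The matrix $\X$ involves only variables outside $V$, and $\J_{VV}=\I$. Conditioning on those variables gives
\begin{equation}\label{eq:reg}
\Y=-\theta\X\bm\chi+\bm\xi,\qquad\bm\xi\sim\mathcal N(\bm0,\I)\text{ independent of }\X .
\end{equation}
For a set $U$ of classes and $t\in U$, let $\mathbf v(t,U)$ be the component of the column $\X_t$ orthogonal to the other columns indexed by $U$.

\begin{algorithm}[h]
\caption{Successive Cancellation}\label{alg:sic}
$U\leftarrow$ the set of all classes\;
\While{$U\neq\emptyset$}{
choose $t\in U$ for which $\mathbf v=\mathbf v(t,U)$ is longest\;
$\widehat\chi_t\leftarrow1$ if $-\langle\mathbf v,\Y\rangle>\theta\norm{\mathbf v}^2/2$, and $\widehat\chi_t\leftarrow0$ otherwise\;
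$\Y\leftarrow\Y+\theta\widehat\chi_t\X_t$ and $U\leftarrow U\setminus\{t\}$\;
}
\end{algorithm}

Since the variances are not bounded, a given column may lie very close to the span of the others. The point of the next proposition is that at every stage some column does not.

\begin{prop}\label{prop:sic}
Let $T,q$ be positive integers with $nq\geqslant68$. Suppose that $V$ contains disjoint sets $V_t$ of size $Tq$, one for each class, such that every vertex of $V_t$ belongs to a pair of class $t$. Then Algorithm~\ref{alg:sic} errs with probability at most
\[
N2^{-T}+N\exp\left(-\frac{nq\theta^2}{32(K+1)}\right).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\subsection{Rare Patterns}
Write $\J^{(s)}=\left(\begin{smallmatrix}1&s\theta\\ s\theta&1\end{smallmatrix}\right)$. Consider a short pair $e=\{i,j\}$. Suppose that $\E_{ij}=\chi$ and that the other neighbors of $i$ and $j$ form the sets $A$ and $B$. Given all other variables, $(x_i,x_j)$ is then Gaussian with precision $\J^{(\chi)}$ and mean
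\[
-\theta\big(\J^{(\chi)}\big)^{-1}\Big(\sum_{v\in A}x_v,\ \sum_{v\in B}x_v\Big)^\top .
\]
Let $\mathcal L_e(\chi)$ be the product of these conditional densities over the $n$ samples, maximized over $A\subset\cP(i)\setminus\{j\}$ and $B\subset\cP(j)\setminus\{i\}$ of size at most $d$. Each of the two sets takes at most
\[
Q=\min\{2^K,(K+1)^d\}
\]
values. Call two short pairs \emph{separated} if they are disjoint and no short pair joins them.

\begin{algorithm}[h]
\caption{Pairwise Conditional Likelihood}\label{alg:lik}
\ForEach{class $t$}{
greedily choose a maximal family of mutually separated pairs $e_1,\dots,e_{q_t}$ of class $t$\;
$\widehat\chi_t\leftarrow$ a maximizer of $\prod_v\mathcal L_{e_v}(\chi)$ over $\chi\in\{0,1\}$\;
}
\end{algorithm}

\begin{prop}\label{prop:lik}
If the degrees are at most $d$, Algorithm~\ref{alg:lik} errs with probability at most
\[
\sum_t\big(Q^2e^{-nC(\theta)}\big)^{q_t}.
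\]
A class with $m$ pairs has $q_t\geqslant m/(2K^2)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\section{Model Selection}\label{sec:sel}
We run both algorithms with the patterns that occur as the classes. For $V$ we take the vertex of smallest index in each nonempty core. The sets $\{i\}\cup\cP(i)$, $i\in V$, then lie in different boxes. Algorithm~\ref{alg:sic} uses polynomially many arithmetic operations. Algorithm~\ref{alg:lik} uses $np^{1+o(1)}$ w.h.p., since $2^K=p^{o(1)}$.

\begin{theorem}[Sample Complexity]\label{th:main}
Let \ref{a1}--\ref{a3} hold and fix $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\limsup\sigma<1$. Algorithm~\ref{alg:sic} is consistent if $n\theta^2\geqslant p^{\sigma-1+\delta}$. In particular, one sample suffices for every fixed $\theta$. In general,
\[
n^*=\big\lceil\theta^{-2}p^{\sigma-1+o(1)}\big\rceil .
\]
\item Let $\liminf\sigma>1$, and let $d=O(1)$ or $M\geqslant\log p$. Algorithm~\ref{alg:lik} is consistent if $n\geqslant(1+\delta)H/C(\theta)$, and
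\[
n^*=(1+o(1))\,H/C(\theta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The formulas for $n^*$ follow from consistency and Proposition~\ref{prop:lower}. To prove consistency we may assume that the event of Lemma~\ref{lem:count}(a) holds.

(i) For large $p$ we have $r!\leqslant p$, so $r\leqslant L$. Every pattern has weight at least $p^{1-\sigma}\geqslant1$, so by (\ref{eq:total}) there are at most $p^2$ patterns. By Lemma~\ref{lem:count}(c) and the union bound, w.h.p.\ each is hosted by at least $p^{1-\sigma}/\Gamma$ boxes. Choose $V_t$ among the vertices of $V$ in the boxes hosting $t$. Proposition~\ref{prop:sic} applies with $T=\lceil5L\rceil$ and $q=\lfloor p^{1-\sigma}/(\Gamma T)\rfloor=p^{1-\sigma-o(1)}$. For every admissible graph the error is at most
\[
p^2\cdot p^{-3}+p^2\exp\big(-p^{\delta-o(1)}\big)\to0 .
\]

(ii) By Lemma~\ref{lem:rare}, $\log Q=o(H)$ under either hypothesis. Hence $Q^2e^{-nC(\theta)}\leqslant e^{-(1+\delta/2)H}$ for large $p$. Only patterns of size at most $K$ matter, and we split them by weight.

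At most $p^2$ patterns have $w_t\geqslant\Gamma^2$. By Lemma~\ref{lem:count}(c), w.h.p.\ each of them occurs at least $\Gamma\geqslant L^3$ times, and so has $q_t\geqslant L$.

A pattern with $w_t<\Gamma^2$ occurs with probability at most $4\min(1,w_t)$, by Lemma~\ref{lem:count}(b). By Lemma~\ref{lem:rare}(a) and Markov's inequality, w.h.p.\ at most $e^{(1+\delta/4)H}$ of these patterns occur. Each that does has $q_t\geqslant1$.

Proposition~\ref{prop:lik} now bounds the error by $p^2e^{-HL}+e^{-\delta H/4}\to0$.
\end{proof}

By Proposition~\ref{prop:old}, part (i) covers every model considered in \cite[Prop.~3]{st}. It also reaches beyond what a global entropy bound of the kind in \cite{dagan} would give. For fixed $r$ there are $p^{\sigma+o(1)}$ unknowns, and the rarest pattern occurs $p^{1-\sigma+o(1)}$ times. A squared Frobenius error of the order of the number of unknowns thus certifies exact recovery only for $\sigma<1/2$.

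\begin{corollary}\label{cor:ex}
Let $\beta$ and $\theta$ be fixed.
\begin{enumerate}[label=(\alph*)]
\item If $\varepsilon\asymp1/\log p$ and $r\ell/L\to\alpha\in[0,\infty]$, then $n^*=1$ w.h.p.\ for $\alpha<1/3$, while for $\alpha>1/3$
\[
n^*\sim\min\Big\{3\alpha-1,\ \frac12\Big\}\,\frac{\log p}{C(\theta)} .
\]
\item If $\varepsilon\asymp p^{-c}$ with $c>0$ and $r$ is fixed, then $n^*=1$ w.h.p.\ for $2c(r+1)<1$, and $n^*\sim\log p/C(\theta)$ for $2c(r+1)>1$.
\item If the whole window is recorded ($r=p$), $M=(\log p)^{o(1)}$ and $d=O(1)$, then $n^*\sim M\log\log p/C(\theta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The limits of $\sigma$ are $3\alpha$, $2c(r+1)$ and $\infty$. The values of $H$ are given by (\ref{eq:Hsize}) below, with $b=2$, $b=\infty$ and $b=0$.
\end{proof}

The same tools settle the problem to which (\ref{eq:old}) refers.

\begin{corollary}\label{cor:H}
Fix $d\geqslant1$, $\theta<1/(2d)$ and $\beta$ with $\eta\beta^2\geqslant1$. On the random vertices of \ref{a3}, choose a graph uniformly from the family $\mathfrak H$ of graphs with degrees at most $d$ and edge lengths at most $\beta$. For fixed $\delta>0$, the optimal error probability tends to one if $n\leqslant(1-\delta)\log p/C(\theta)$, and to zero if $n\geqslant(1+\delta)\log p/C(\theta)$.
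\end{corollary}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Finally, in the one-sample regime the couplings need be neither equal nor known, at the price of a mild bound on the variances. The condition $d\theta<1/2$ of \cite{st} already gives $\bm\Theta_{ii}\leqslant2$.

\begin{prop}\label{prop:real}
Let \ref{a3} hold and $\limsup\sigma<1$. Let $\J$ be positive definite with unit diagonal. Suppose that $\J_{ij}$ is an arbitrary real function of the pattern on short pairs and vanishes on other pairs, and that $\max_i\bm\Theta_{ii}\leqslant p^{o(1)}$. Then, from one sample, least squares regression of $-\Y$ on $\X$ w.h.p.\ estimates all couplings simultaneously to within $p^{-(1-\sigma)/2+o(1)}$. Thresholding therefore recovers the graph if the nonzero couplings exceed $p^{-(1-\sigma)/2+\delta}$ in absolute value for a fixed $\delta>0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:gauss}.
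\end{proof}

\section{Conclusions}\label{sec:concl}
A stationary geometric Gaussian field can be recovered from one sample when every pattern recurs polynomially often, however strong its correlations are. Once the rarest patterns cease to recur, the sample complexity is the logarithm of their number divided by the Chernoff information of a single edge. We have not treated the critical window $\sigma\to1$, or unbounded degrees when $\sigma>1$ and $M<\log p$. The decoders are given $r$, $\varepsilon$ and $\beta$, and we have made no attempt to optimize lower-order factors such as $\Gamma$.

\appendices
\section{Information-Theoretic Lower Bounds}\label{app:lower}
Let $f_0$ and $f_1$ be bivariate Gaussian densities with precisions $\J^{(0)}$ and $\J^{(1)}$. The exponent of $f_0^{1-s}f_1^s$ is $-\frac12$ times a nonnegative quadratic polynomial whose quadratic part has matrix $\J^{(s)}$. Completing the square gives
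\begin{equation}\label{eq:chern}
\int f_0^{1-s}f_1^s\leqslant\frac{(1-\theta^2)^{s/2}}{(1-s^2\theta^2)^{1/2}},
\end{equation}
with equality if the means agree. At a maximizer $s_*$ in (\ref{eq:sigma}) the right side equals $e^{-C(\theta)}$. Taking $s=1/2$ in (\ref{eq:sigma}) and expanding in $\theta^2$ gives $C(\theta)\geqslant\theta^2/8$. In particular $0<s_*<1$.

\begin{lemma}\label{lem:match}
Suppose that $N_0$ disjoint pairs of vertices are joined independently with probability $1/2$, independently of the rest of the graph, and that no other edge meets them. If $N_0\to\infty$ and $\limsup nC(\theta)/\log N_0<1$, then the success probability of every decoder tends to zero.
\end{lemma}
\begin{proof}
Let $F_0,F_1$ be the $n$-fold products of the centered densities $f_0,f_1$. The pairs give $N_0$ independent tests of $F_0$ against $F_1$. The success probability is therefore at most $(1-\pi)^{N_0}$, where $\pi=\frac12\int\min(F_0,F_1)$.

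Write $C=C(\theta)$ and $Z=\log(F_1/F_0)$. The density $F_*=e^{nC}F_0^{1-s_*}F_1^{s_*}$ is that of $n$ independent centered Gaussian vectors with precision $\J^{(s_*)}$. Under $F_*$ the mean of $Z$ is zero, because $s_*$ is an interior optimum. Its variance is
\[
n\theta^2\frac{1+s_*^2\theta^2}{(1-s_*^2\theta^2)^2}\leqslant\frac{16\,nC}{(1-\theta_0^2)^2}.
\]
Since $\min(F_0,F_1)\geqslant e^{-nC-|Z|}F_*$, Jensen's inequality gives
\[
2\pi\geqslant\exp\Big(-nC-\frac{4\sqrt{nC}}{1-\theta_0^2}\Big).
\]
Thus $N_0\pi\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Every matching satisfies the degree bound and has a positive definite $\J$.

(i) Let $t$ be an isolated pattern with $r$ recorded vertices in one cell. Then $w_t=p^{1-\sigma}$ and $r\leqslant L$. By Lemma~\ref{lem:count}(b,c), w.h.p.\ $t$ occurs at least once and at most $Lp^{1-\sigma}$ times. Its pairs form an admissible graph, by Lemma~\ref{lem:iso}(a). The Kullback--Leibler divergence of the law of the samples under the empty graph from their law under this graph is at most
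\[
nLp^{1-\sigma}\cdot\frac12\log\frac1{1-\theta^2}=O(Lp^{-\delta}).
\]
By Pinsker's inequality, every decoder errs on one of the two graphs with probability at least $1/2-o(1)$.

(ii) The first claim follows from $\log\Gamma=o(H)$. Take $\cT$ from Lemma~\ref{lem:rare}(b) with $\delta/4$ in place of $\delta$. Then $w(\cT)/(L\Gamma)\to\infty$. By Lemma~\ref{lem:count}(c), w.h.p.\ at least $w(\cT)/\Gamma$ boxes host a pattern from $\cT$. By Lemma~\ref{lem:iso}(b), the expected number of these boxes whose pattern occurs a second time is at most
\[
16\sum_{t\in\cT}w_t^2\leqslant16\,w(\cT)/\Gamma^2 .
\]
So w.h.p.\ there are at least $w(\cT)/(2\Gamma)\geqslant e^{(1-\delta/2)H}$ pairs whose patterns are isolated and occur only once. Every subset of these pairs is a stationary matching, hence admissible. Apply Lemma~\ref{lem:match} to a uniformly random subset.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:H}]
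For the upper bound, apply Proposition~\ref{prop:lik} with every short pair as its own class. W.h.p.\ the error is at most $pK(K+1)^{2d}e^{-nC(\theta)}\to0$.

For the lower bound, use Lemma~\ref{lem:count}(c) with $\varepsilon\asymp1/L$ and an isolated pattern of size zero. W.h.p.\ it is hosted by $p^{1-o(1)}$ boxes. Each of them contains two vertices at distance less than $\beta$ from each other and more than $\beta$ from all other vertices. Under the uniform law on $\mathfrak H$ these pairs satisfy the hypothesis of Lemma~\ref{lem:match}.
\end{proof}

\section{Random Geometric Sets}\label{app:geom}
A \emph{realization} of a pattern $t$ is a short pair with its endpoints in the cells prescribed by $t$, together with $k(t)$ other vertices, $m_c$ of which lie in cell $c$ for each $c$. Nothing is required of the remaining vertices. A pair with pattern $t$ and its recorded vertices form a realization.

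\begin{proof}[Proof of Lemma \ref{lem:count}]
(a) We have $\PP[|\cP(i)|\geqslant K]\leqslant(4\Lambda)^K/K!=p^{-2+o(1)}$, and we take a union bound over $i$. Every vertex recorded by a pair containing $i$ lies in $\cP(i)$.

(b) Fix one of the two endpoint cells. For an ordered pair $(i,j)$, the vector $(\y_j-\y_i)/2$ lies in it with probability at most $4\lambda/p$. Given this, each further vertex lies in a given cell with probability at most $\lambda/p$. The expected number of realizations is therefore at most $4p\lambda\prod_c(\lambda^{m_c}/m_c!)=4w_t$.

(c) Replace the number of vertices by a Poisson variable with mean $p$. It equals $p$ with probability at least $1/(e\sqrt p)$, which accounts for the prefactor. The ordered lists of points in different boxes are now independent. The window of a pair with an endpoint in a core lies in the corresponding box. Hence the boxes host independently, and each hosts a given pattern $t$ of size $k$ with probability
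\[
e^{-25\Lambda}\frac{(25\Lambda)^{k+2}}{(k+2)!}\cdot\frac1{25}\cdot\frac{8\lambda}{25\Lambda}\cdot\frac{k!}{\prod_cm_c!}\Big(\frac{\lambda}{25\Lambda}\Big)^k
=\frac{8\Lambda e^{-25\Lambda}}{(k+1)(k+2)}\cdot\frac{w_t}p .
\]
The four factors correspond to the number of points, the first point, the second point, and the others. There are at least $p/(26\Lambda)$ boxes. The number hosting a pattern from $\cT$ is thus binomial with mean at least $8w(\cT)/\Gamma$. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
Let a pair $e$ with midpoint $\mathbf z$ have an isolated pattern. Its endpoints are within $\sqrt2a\varepsilon$ of $\mathbf z$. No third vertex is closer than $5a\varepsilon$ to $\mathbf z$, because the nearest such vertex would be recorded in a cell that is not outer.

(a) A second isolated pair sharing a vertex with $e$ would have its other endpoint within $3\sqrt2a\varepsilon<5a\varepsilon$ of $\mathbf z$, which is impossible.

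(b) Suppose that a box hosts $t$ through $e$, and that $e'\neq e$ has pattern $t$ and midpoint $\mathbf z'$. We claim that the two realizations are disjoint.

All vertices of the box lie in the window of $e$, hence within $3\beta/2$ of the center of the box in the maximum norm. If the realization of $e'$ uses one of them, the window of $e'$ lies in the box. Both realizations then consist of all $k(t)+2$ vertices of the box. The pattern determines the centroid of these vertices relative to the midpoint up to $\varepsilon$ in each coordinate, so $\norm{\mathbf z-\mathbf z'}\leqslant\sqrt2\varepsilon$. The endpoints of $e'$ are then within $\sqrt2(a+1)\varepsilon<5a\varepsilon$ of $\mathbf z$. This forces $e'=e$, a contradiction.

Each box counted in (b) thus gives its own ordered pair of disjoint realizations. The points are independent, so the expected number of such ordered pairs is at most $(4w_t)^2$.
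\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
It suffices to argue along subsequences on which
\[
\log M/\ell\to b\in[0,\infty],\qquad r\ell/L\to\alpha\in[0,\infty].
\]
By \ref{a3}, $M\to\infty$, $\Lambda=o(M)$ and $\log(1/\lambda)=\log M+o(\ell)$. The function $h$ is increasing in each argument and homogeneous of degree one. For positive integers it satisfies the standard bounds
\begin{equation}\label{eq:binom}
\frac{e^{h(x,y)}}{x+y+1}\leqslant\binom{x+y}{x}\leqslant e^{h(x,y)}.
\end{equation}
In particular, there are at most $e^{h(M,y)}$ vectors $(m_c)$ with sum at most $y$.

\emph{Step 1: the size of $H$.} If $b<\infty$, Stirling's formula gives $\sigma\to(b+1)\alpha>1$. In this case put
\[
\kappa_*=\min\big\{(b+1)\alpha-1,\ 1/\max(b,1)\big\}>0,
\]
and note that, uniformly over patterns of size $k\leqslant3L/\ell$,
\begin{equation}\label{eq:logw}
\log w_t=L-bk\ell-\sum_c\log m_c!+o(L).
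\end{equation}
We have $k_*=L^{1-o(1)}$ if $b<1$, and $k_*\sim\kappa_*L/\ell$ if $1\leqslant b<\infty$. If $b=\infty$, then $k_*=L/\log M$ for large $p$. Substituting in $h$,
\begin{equation}\label{eq:Hsize}
H=\begin{cases}
(1-b+o(1))M\ell,&b<1,\\
L^{1+o(1)},&b=1,\\
((b-1)\kappa_*+o(1))L,&1<b<\infty,\\
(1+o(1))L,&b=\infty.
\end{cases}
\end{equation}
For $b<1$ the same computation shows that
\begin{equation}\label{eq:flat}
h(M',k)\sim H\qquad\text{whenever }M'\sim M\text{ and }k=L^{1-o(1)}.
\end{equation}
In every case $\ell+\Lambda=o(H)$, that is, $\log\Gamma=o(H)$. If $M\geqslant L$, then $b\geqslant1$, and $K=o(H)$ is clear for $b>1$. For $b=1$ it follows from $H\geqslant k_*\log(M/k_*)$, since $k_*\asymp K$ and $M/k_*\to\infty$.

\emph{Step 2: proof of (a).} Denote the sum by $\Sigma$. If $b=\infty$, then $\Sigma\leqslant p^{1+o(1)}=e^{(1+o(1))H}$ by (\ref{eq:total}). If $b<1$, counting all patterns of size at most $K$ gives $\Sigma\leqslant Me^{h(M,K)}=e^{(1+o(1))H}$ by (\ref{eq:flat}). Now let $1\leqslant b<\infty$ and fix $\zeta\in(0,1/2)$.

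Suppose first that $\kappa_*=1/b$, and put $k_1=(1+\zeta)k_*$. There are at most $Me^{(1+\zeta)H}$ patterns of size at most $k_1$. By (\ref{eq:total}), the larger patterns have total weight at most
\[
p\Lambda\sum_{k>k_1}\frac{\Lambda^k}{k!}=\exp\Big(\Big(1-\frac{1+\zeta}b+o(1)\Big)L\Big).
\]
For large $p$ this is at most $1$ if $b=1$, and at most $e^H$ if $b>1$, by (\ref{eq:Hsize}).

Suppose next that $\kappa_*=(b+1)\alpha-1$, so that $\alpha$ is finite. Call a cell \emph{light} if $m_c\leqslant L^\zeta$ and \emph{heavy} otherwise. Let $j$ of the $k\leqslant\min(r,K)$ recorded vertices lie in light cells. Then $\sum_c\log m_c!\leqslant\zeta j\ell+(k-j)\ell$, and (\ref{eq:logw}) gives
\[
\log w_t\geqslant L-(b+1)r\ell+(1-\zeta)j\ell-o(L)=(1-\zeta)j\ell-(\kappa_*+o(1))L .
\]
So $w_t<\Gamma^2$ forces $j\leqslant(1+2\zeta)k_*$ for large $p$. The contents of the light cells can then be chosen in at most $e^{(1+2\zeta)H}$ ways. There are at most $L^{1-\zeta}$ heavy cells. Their positions and contents, together with the endpoint cells, can be chosen in at most $M(MK+1)^{L^{1-\zeta}}=e^{o(H)}$ ways.

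In both cases $\Sigma\leqslant e^{(1+2\zeta+o(1))H}$. Since $\zeta$ is arbitrary, (a) follows.

\emph{Step 3: proof of (b) for $b=\infty$.} Let $k=\min\{r,\lceil2L/\log(1/\lambda)\rceil\}$. Then $k=o(L/\ell)$, so $k!=p^{o(1)}$. Let $\cT$ consist of all isolated patterns of size $k$. Each has weight at most $p\lambda^{k+1}$. This is at most $1/p$ if $k<r$, and it equals $p^{1-\sigma}k!$ if $k=r$. In both cases it is eventually below $\Gamma^{-2}$. Finally,
\[
w(\cT)=2a^2p\lambda\frac{(M_o\lambda)^k}{k!}\geqslant\frac{p}{L^2\,2^kk!}=e^{(1-o(1))H}.
\]

\emph{Step 4: proof of (b) for $b<\infty$.} We spread some vertices freely, which produces many patterns, and then pile further vertices into one cell to make each pattern rare.

Put $r'=\min\{r,\lfloor3L/\ell\rfloor\}$ and $\alpha'=\min(\alpha,3)$. Replacing $\alpha$ by $\alpha'$ does not change $\kappa_*$. Moreover $\kappa_*\leqslant\alpha'$, by the first term of the minimum if $b\alpha'\leqslant1$ and by the second otherwise. Fix $\kappa\in(0,\kappa_*)$ and let $j=\lfloor\kappa L/\ell\rfloor$, so that $j<r'$ for large $p$.

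Fix two opposite inner cells for the endpoints and one outer cell $c_0$. Consider all vectors $(m_c)$ with sum $j$ supported on the other $M'=M_o-1$ outer cells. For a uniformly random such vector, the mean of $\sum_cm_c(m_c-1)$ is $2j(j-1)/(M'+1)$. So at least half of the vectors satisfy $\sum_cm_c^2\leqslant j+4j^2/M'$. Call them \emph{good}. For a good vector, Jensen's inequality gives
\[
\sum_c\log m_c!\leqslant\sum_cm_c\log m_c\leqslant j\log\Big(1+\frac{4j}{M'}\Big)=\big(\kappa\max(1-b,0)+o(1)\big)L .
\]
By (\ref{eq:logw}), its pattern has weight at least $p^{1-\kappa\max(b,1)-o(1)}$, which exceeds $1$.

Now add vertices to $c_0$ one at a time. After $r'-j$ additions, (\ref{eq:logw}) bounds the weight by
\[
p^{1-b\alpha'-(\alpha'-\kappa)+o(1)}\leqslant p^{\kappa-\kappa_*+o(1)}<\Gamma^{-2}.
\]
Stop as soon as the weight is at most $\Gamma^{-2}$. Each addition multiplies the weight by at least $\lambda/L$, so the final weight is at least $\Gamma^{-2}\lambda/L=e^{-o(H)}$. Distinct good vectors give distinct isolated patterns of size at most $r'$. For the set $\cT$ of these patterns, (\ref{eq:binom}) yields
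\[
w(\cT)\geqslant\frac12\binom{M'-1+j}{j}e^{-o(H)}\geqslant e^{h(M'-1,j)-o(H)}.
\]
If $b<1$, then $h(M'-1,j)\sim H$ by (\ref{eq:flat}). If $b\geqslant1$, then $h(M'-1,j)\geqslant(\kappa/\kappa_*-o(1))H$ by monotonicity and homogeneity. Taking $\kappa$ close to $\kappa_*$ proves (b).
\end{proof}

\section{Gaussian Model Selection}\label{app:gauss}

\begin{proof}[Proof of Proposition \ref{prop:old}]
We have $\bm\Theta=\sum_{k\geqslant0}(-\theta\E)^k$, and $0\leqslant(\E^k)_{ij}\leqslant d^{k-1}$ for $k\geqslant1$. For an edge $\{i,j\}$ and a non-edge $\{i',j'\}$ this gives
\[
\bm\Theta_{ij}\leqslant-\theta+\sum_{k\geqslant2\text{ even}}\theta^kd^{k-1},\qquad
\bm\Theta_{i'j'}\geqslant-\sum_{k\geqslant3\text{ odd}}\theta^kd^{k-1}.
\]
Hence $\bm\Theta_{i'j'}-\bm\Theta_{ij}\geqslant\theta(1-2d\theta)/(1-d\theta)>0$. The covariance matrices of pairs have spectra in $[2/3,2]$. By compactness, the marginals of an edge and of a non-edge are at Hellinger distance at least some $c_1=c_1(d,\theta)>0$.

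For two pairs, $\rho$ is at most the difference of their lengths. By (\ref{eq:lip}), two pairs whose lengths differ by less than $c_1/\gamma$ are therefore both edges or both non-edges. Pairs with the same pattern have lengths within $2\sqrt2\varepsilon\to0$ of each other, which proves admissibility.

Next apply Lemma~\ref{lem:count}(c) with window side $2\beta$ and $\varepsilon\asymp1/L$. W.h.p.\ all patterns of size zero occur, so the lengths of pairs are $O(1/L)$-dense in $[0,2\beta]$. Every pair is then linked to a pair longer than $\beta$ by a chain of pairs whose consecutive lengths differ by less than $c_1/\gamma$. So no pair is an edge.
\end{proof}

The off-diagonal entries of $\J$ are less than $1$ in absolute value, so $\norm{\J}\leqslant K+1$ and $\bm\Theta\succeq\I/(K+1)$. We may therefore write
\begin{equation}\label{eq:split}
\x_u=\bm\mu_u+\mathbf g_u/\sqrt{K+1},\qquad u=1,\dots,n,
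\end{equation}
with independent centered Gaussian vectors $\bm\mu_u$ and $\mathbf g_u$, the latter standard.

\begin{proof}[Proof of Proposition \ref{prop:sic}]
Put $\nu=nq$ and $\Delta=\nu/(4(K+1))$. In Steps 1 and 2 we condition on all $\bm\mu_u$. Distinct entries of $\X$ are sums over disjoint sets of variables, so they become independent Gaussian variables. The entry $X_{(i,u),t}$ has variance at least $1/(K+1)$ if $i\in V_t$.

Split each $V_t$ into $T$ groups of size $q$. Block $\tau$ of $\X$ consists of the rows coming from the $\tau$th groups of all classes. The $T$ blocks are independent. Let $D_\tau(t,U)$ be the squared distance from column $t$ to the span of the other columns in $U$, computed within block $\tau$. Deleting rows cannot increase this distance, so $\norm{\mathbf v(t,U)}^2\geqslant\max_\tau D_\tau(t,U)$.

\emph{Step 1: one block.} We show that for every nonempty $U$ and every $\tau$,
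\begin{equation}\label{eq:avg}
\frac1{|U|}\sum_{t\in U}\PP\big[D_\tau(t,U)<\Delta\big]\leqslant\frac12 .
\end{equation}
Work within the block. Let $R_t$ be its $\nu$ rows coming from $V_t$. Let $\bm\Pi$ and $\bm\Pi_t$ be the orthogonal projections onto the spans of the columns in $U$ and in $U\setminus\{t\}$, and put $\psi_t=\sum_{v\in R_t}(\bm\Pi_t)_{vv}$. The sets $R_t$ are disjoint and $\bm\Pi_t\preceq\bm\Pi$, so
\[
\sum_{t\in U}\psi_t\leqslant\operatorname{Tr}\bm\Pi\leqslant|U| .
\]
Thus at most $2|U|/\nu$ classes have $\psi_t>\nu/2$, whatever the matrix is.

Condition on the columns other than $t$. They determine $\psi_t$; suppose that $\psi_t\leqslant\nu/2$. The vector $\sqrt{K+1}\,\X_t$ is distributed as the sum of a standard Gaussian vector $\mathbf g$ supported on $R_t$ and an independent vector, on which we also condition. Then
\[
Z=(K+1)D_\tau(t,U)=\norm{\mathbf m+\mathbf B\mathbf g}^2,
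\]
where $\mathbf m$ is fixed and $\mathbf B$ consists of the columns of $\I-\bm\Pi_t$ indexed by $R_t$. Here $\norm{\mathbf B}\leqslant1$ and $\norm{\mathbf B}_F^2=\nu-\psi_t$. Consequently
\[
\mathbb EZ=\norm{\mathbf m}^2+\norm{\mathbf B}_F^2\geqslant\frac\nu2,\qquad
\operatorname{Var}Z=4\norm{\mathbf B^\top\mathbf m}^2+2\norm{\mathbf B^\top\mathbf B}_F^2\leqslant4\,\mathbb EZ .
\]
Chebyshev's inequality gives $\PP[Z<\nu/4]\leqslant16/\mathbb EZ\leqslant32/\nu$. So the left side of (\ref{eq:avg}) is at most $34/\nu\leqslant1/2$.

\emph{Step 2: a good order.} Average (\ref{eq:avg}) over $\tau$. For some class $t(U)\in U$, the probabilities $\PP[D_\tau(t(U),U)<\Delta]$ have mean at most $1/2$. By independence of the blocks and the inequality of arithmetic and geometric means,
\[
\PP\big[\norm{\mathbf v(t(U),U)}^2<\Delta\big]\leqslant2^{-T}.
\]
Let $U_1$ be the set of all classes, and define $t_k=t(U_k)$ and $U_{k+1}=U_k\setminus\{t_k\}$. This order is not random once the $\bm\mu_u$ are fixed. With probability at least $1-N2^{-T}$ we have $\norm{\mathbf v(t_k,U_k)}^2\geqslant\Delta$ for all $k$.

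On this event, take any nonempty $U$ and let $t_k$ be its first element in the order. Then $U\subset U_k$, so $\norm{\mathbf v(t_k,U)}^2\geqslant\Delta$. Hence every vector chosen by the algorithm has squared length at least $\Delta$.

\emph{Step 3: the decisions.} Remove the conditioning on the $\bm\mu_u$ and condition on $\X$ instead. The classes and vectors chosen by the algorithm depend only on $\X$. If all earlier decisions are correct, (\ref{eq:reg}) gives
\[
-\langle\mathbf v,\Y\rangle=\theta\chi_t\norm{\mathbf v}^2-\langle\mathbf v,\bm\xi\rangle .
\]
A first error at this stage requires $\langle\mathbf v,\bm\xi\rangle$ to deviate by $\theta\norm{\mathbf v}^2/2$ in a direction determined by $\chi_t$. When $\norm{\mathbf v}^2\geqslant\Delta$, this has probability at most $e^{-\theta^2\Delta/8}$. A union bound over the $N$ stages finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lik}]
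Fix a class $t$ and condition on all variables outside its chosen pairs. Since the pairs are separated, they are now independent, and all the candidate means are fixed.

Let $F$ be the true conditional density of the $nq_t$ bivariate observations. The true neighborhoods are among the candidates, so $\prod_v\mathcal L_{e_v}(\chi_t)\geqslant F$ at the observed data. If $\widehat\chi_t\neq\chi_t$, then $F'\geqslant F$ at the observed data for one of at most $Q^{2q_t}$ densities $F'$. Each $F'$ is a product of $nq_t$ Gaussian densities with precision $\J^{(1-\chi_t)}$.

Take $s=s_*$ if $\chi_t=0$ and $s=1-s_*$ if $\chi_t=1$. Markov's inequality and (\ref{eq:chern}) give
\[
\PP[F'\geqslant F]\leqslant\int F^{1-s}(F')^s\leqslant e^{-nq_tC(\theta)}.
\]
Summing over $F'$ and $t$ proves the error bound.

A pair that is not separated from $\{i,j\}$ has an endpoint in $\cP(i)\cup\cP(j)$. There are at most $2K^2$ such pairs, including $\{i,j\}$ itself, and the bound on $q_t$ follows from maximality.
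\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:real}]
We use the matrix Chernoff bound \cite[Thm.~1.1]{tropp} in the following form. Let $\mathbf A_i$ be independent positive semidefinite $N\times N$ matrices with $\norm{\mathbf A_i}\leqslant R$ and $\sum_i\mathbb E\mathbf A_i\succeq\omega\I$. Then $\sum_i\mathbf A_i\succeq\omega\I/2$ with probability at least $1-Ne^{-\omega/(8R)}$.

As in the proof of Theorem~\ref{th:main}(i), w.h.p.\ $|\cP(i)|\leqslant K$ for all $i$, there are $N\leqslant p^2$ classes, and each has a set $V_t$ of size at least $p^{1-\sigma}/\Gamma$. Equation (\ref{eq:reg}) holds with the vector of couplings in place of $\theta\bm\chi$. In (\ref{eq:split}) with $n=1$, w.h.p.\ all coordinates of $\bm\mu_1$ are at most $L\max_i\bm\Theta_{ii}^{1/2}=p^{o(1)}$ in absolute value. Condition on such a $\bm\mu_1$.

For $i\in V$, let $\mathbf A_i$ be the outer product of row $i$ of $\X$ with itself if $|g_{1,j}|\leqslant L$ for all $j\in\cP(i)$, and zero otherwise. These matrices are independent and have norms at most $R=p^{o(1)}$. Each truncation event has probability $1-o(1)$. Given it, the entries of the row remain independent, and entry $t$ has variance at least $(1-o(1))/(K+1)$ if $i\in V_t$. A matrix of second moments dominates the covariance matrix, so we may take $\omega=p^{1-\sigma}/(2\Gamma(K+1))$.

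It follows that w.h.p.\ $\X^\top\X\succeq\sum_i\mathbf A_i\succeq\omega\I/2$. Now condition only on $\X$, on this event. Each coordinate of the least squares error is a centered Gaussian variable with variance at most $2/\omega$. W.h.p.\ all of them are at most $L\sqrt{2/\omega}=p^{-(1-\sigma)/2+o(1)}$ in absolute value.
\end{proof}

\end{document}
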